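# A folk theorem for generic smooth mean field games with rapidly vanishing noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mean field games on $\mathbb R^d$, $d\ge2$, with quadratic Hamiltonian and smooth costs vanishing at infinity. The time interval is so short that the first order master equation has a smooth solution. The $N$ players start from independent positions with a fixed density of unbounded support, and their noise tends to zero sufficiently fast. We prove that, for Baire generic costs independent of $N$, every strictly individually rational velocity field is a subsequential limit of the equilibria given by the Nash system. In particular, these equilibria do not converge to the mean field equilibrium.

## Introduction

Mean field games rest on Aumann's principle [2] that, in a large population, no single player matters to the others. For deterministic players the theory works best on a short time interval. Gangbo and Święch [13] showed that the master equation then has a classical solution, and Bessi [3] recovered it from the implicit function theorem. This solution is interpreted as the value of the game for an individual. We ask whether it is the limit of games among finitely many players who observe each other and feel a small noise.

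Fix $T>0$, an initial law $\mu_0$ on $\mathbb R^d$, and costs $F(t,x,\mu)$, $G(x,\mu)$. A *plan* is a $C^1$ vector field $X(t,x)$ with bounded first derivatives which tends to $0$ as $|x|\to\infty$, uniformly in $t$. Its flow carries $\mu_0$ to measures $\mu_s$. A player who follows the integral curve $\gamma$ through $(t,x)$ pays
$$J_X(t,x)=\int_t^T\Big[\tfrac12|\dot\gamma_s|^2+F(s,\gamma_s,\mu_s)\Big]ds+G(\gamma_T,\mu_T).\tag1$$
The plan is a mean field equilibrium if its integral curves minimize (1), the measures $\mu_s$ being frozen. The equilibrium is described by the master equation
$$\mathcal MU:=-\partial_tU+\tfrac12|\nabla U|^2+\int D_\mu U(t,x,\mu,y)\cdot\nabla U(t,y,\mu)\,d\mu(y)=F,\qquad U(T)=G.\tag2$$

In the game with $N$ players, $dY^i=b_i\,dt+\sqrt{2\nu}\,dB^i$, where the $B^i$ are independent Brownian motions and the $Y^i_0$ are independent with law $\mu_0$. Set $\mu^i_x=\frac1{N-1}\sum_{j\ne i}\delta_{x_j}$. Player $i$ minimizes the expectation of (1), with $Y^i,b_i,\mu^i_{Y_s}$ in place of $\gamma,\dot\gamma,\mu_s$. Closed-loop equilibria are given by the Nash system
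$$\mathcal N^i_\nu(v):=-\partial_tv^i-\nu\Delta v^i+\sum_jD_jv^j\cdot D_jv^i-\tfrac12|D_iv^i|^2=F(t,x_i,\mu^i_x),\qquad v^i(T,x)=G(x_i,\mu_x^i).\tag3$$
A solution is *regular* if all its derivatives are bounded. For $\nu>0$ there is at most one, and $b_i=-D_iv^i$ is then a Nash equilibrium. We record its paths and costs in the random measure
$$\mathcal E_N=\frac1N\sum_i\delta_{(Y^i,\,v^i(0,Y_0))}$$
on $C([0,T],\mathbb R^d)\times\mathbb R$. Likewise, $\mathcal E_X$ is the law of $(\gamma,J_X(0,\gamma_0))$ when $\gamma$ follows $X$ and $\gamma_0$ has law $\mu_0$. Given $\nu_N\to0$, we call $X$ a *limit plan* if, along a subsequence, (3) with $\nu=\nu_N$ has a regular solution and $\mathcal E_N\to\mathcal E_X$ weakly, in probability.

Whatever the others do, a player can keep his cost below
$$\bar V(t,x)=\min_{\gamma_t=x}\Big\{\int_t^T\Big[\tfrac12|\dot\gamma_s|^2+\sup_\mu F(s,\gamma_s,\mu)\Big]ds+\sup_\mu G(\gamma_T,\mu)\Big\}.$$
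A plan is *individually rational* if $J_X(t,x)\le\bar V(t,x)$ for all $t\in[0,T]$ and $x\in\operatorname{supp}\mu_t$. It is *strictly* so if the inequality is always strict.

In section 1 we define a Fréchet space of smooth costs vanishing at infinity. In it we single out the open set $\mathcal G$ of costs for which $T$ is short; there (2) has a smooth solution and the mean field equilibrium is unique.

**Theorem 1.** *Let $d\ge2$, and let $\mu_0$ be absolutely continuous with unbounded support. There are positive numbers $\bar\nu_N\to0$ with the following property. For every sequence $0<\nu_N\le\bar\nu_N$ there is a dense $G_\delta$ subset of $\mathcal G$ such that, for all $(F,G)$ in it:*

*1) Every strictly individually rational plan is a limit plan.*

*2) Every limit plan is individually rational.*

*3) Given $R>0$, let $\phi(t,x)$ be smooth, supported in $\{|x|<R\}$ and small enough in $C^3$. Then the mean field equilibrium of $(F+\phi,G)$ is strictly individually rational for $(F,G)$. In particular, $\mathcal E_N$ has infinitely many different subsequential limits.*

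Thus the solution of the master equation gives only one of the limits. The costs are fixed, and the equilibria are exact, smooth and Markovian. The numbers $\bar\nu_N$ are not explicit. Genericity is among time dependent, many-body costs, and we make no claim about pair potentials or about the torus.

For fixed $\nu>0$, convergence to the mean field game is proved in [6] when the master equation is smooth, and in [15] with a weaker notion of limit. Cirant, Jackson and Redaelli [10] let the noise vanish. For displacement semi-monotone costs, they obtain convergence to the deterministic game if its intensity decays more slowly than $N^{-1/2}$. At $\nu=0$, system (3) is in general not hyperbolic [4]. Cardaliaguet and Rainer [7] found limits which are not mean field equilibria, in an ergodic game played with memory strategies. Individual rationality is the classical description of equilibrium payoffs when trigger strategies are allowed [14], [5].

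We borrow self-generating sets from [1] and transfers along tangent hyperplanes from [12]. The idea that a tiny final stake can support cooperation appears in [9]. That a small perturbation can single out any of many outcomes is the theme of [16], in a different setting.

By Baire's theorem, it suffices to reach a given plan after a perturbation of the costs. The difficulty is that this perturbation must be small together with any prescribed number $K$ of derivatives. We first solve a game in which the players share a memory with random jumps. Then we store the memory in tiny displacements of a bounded number of distant players. These are paid by still smaller displacements of other distant players, and so on. After $2K$ rounds, what remains unpaid is small in $C^K$.

Section 1 treats the master equation and section 2 prepares the game. Sections 3 and 4 construct the game with memory, section 5 stores the memory, and section 6 concludes.

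## §1. Smooth costs and the master equation

We write $\nabla$ for the gradient in $\mathbb R^d$, $D_j$ for the gradient in the position of player $j$, and $\mathbb B_R$ for the open ball of radius $R$. A map $v=(v^i)$ is *equivariant* if permuting the players permutes its components.

A *polynomial cost* is a finite sum
$$F(t,x,\mu)=\sum_{p\ge0}\int f_p(t,x,y_1,\dots,y_p)\,d\mu^{\otimes p},\qquad f_p\in C_c^\infty([0,T]\times\mathbb R^{d(p+1)}),$$
defined on positive measures of mass at most one. Set $\delta F(\mu,y)=\frac d{ds}F(\mu+s\delta_y)|_{s=0}$ and $D_\mu F=\nabla_y\delta F$. Let $\|F\|_K$ be the largest sup norm of $\partial^\alpha_{t,x,y}\delta^pF$ for $p+|\alpha|\le K$.

The completion $\mathcal X$ of the polynomial costs for these norms is a separable Fréchet space. Its elements, with all their derivatives, tend to zero when $x$ or one of the $y$'s tends to infinity. The map $\mathcal M$ is continuous on $\mathcal X$ and preserves polynomials. We let $\mathcal G$ be the set of pairs $F,G\in\mathcal X$, with $G$ independent of $t$, such that
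$$T^2\|F\|_3+T\|G\|_3<c_d .$$

**Lemma 1.1.** *If $c_d$ is small enough and $(F,G)\in\mathcal G$, then (2) has a solution $U\in\mathcal X$. The mean field equilibrium is unique and equals $-\nabla U(t,x,\mu_t)$. For frozen $\mu_s$, the action (1) is strictly convex.*

**Proof.** We use characteristics as in [3]. We work in the sup norm, since lifts to $L^2$ need not be of class $C^2$ ([8], Remark 5.80). Convexity follows from the Poincaré inequality. Given $(t,\mu)$, the equilibrium paths solve
$$\gamma_s(x)=x-(s-t)\nabla G(\gamma_T(x),\mu_T)-\int_t^T(\min(r,s)-t)\nabla F(r,\gamma_r(x),\mu_r)\,dr,\qquad\mu_r=(\gamma_r)_\sharp\mu .$$
For small $c_d$ the right side is a $\frac12$-contraction in the sup norm.

Rescale $[t,T]$ to $[0,1]$ and regard $\gamma_s(x)-x$ as a function of $(t,x,\mu)$. Its Picard iterates have components in $\mathcal X$. To see this, approximate the costs and the previous iterate by polynomial ones, then apply the Weierstrass theorem to the composed kernels.

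Now apply $\partial^\alpha\delta^p$ to the iteration. The derivatives of total order $p+|\alpha|$ enter through a linear operator of norm at most $\frac12$. Its coefficients, and all the other terms, depend continuously on derivatives of lower order. By induction, the iterates converge in every norm of $\mathcal X$.

Let $U\in\mathcal X$ be the action of $\gamma$. By uniqueness, $U(s,x,\mu_s)$ is the value function of a player facing $(\mu_s)$. It is smooth, so it solves the Hamilton–Jacobi equation and $\dot\gamma=-\nabla U$. The chain rule gives (2). ∎

**Lemma 1.2.** *1) If $U$ is polynomial and $u^i=U(t,x_i,\mu_x^i)$, then $\mathcal N^i_\nu(u)=(\mathcal MU+E)(t,x_i,\mu^i_x)$, where $E$ is polynomial and $\|E\|_K\le C(U,K)(\frac1N+\nu)$ for $\nu\le1$.*

*2) Let $f=(f^i)$ be smooth, equivariant, compactly supported, and zero when two positions coincide. Then $f^i=\tilde f(t,x_i,\mu^i_x)$ for a polynomial cost with $\|\tilde f\|_K\le C(N,K)\|f\|_{C^K}$.*

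*3) Fix $N$ and $\nu>0$. The costs for which (3) has a regular solution form an open set. The solution is unique and depends continuously on the costs in $C^2_b$.*

**Proof.** For 1), use $D_ju^i=\frac1{N-1}D_\mu U(t,x_i,\mu^i_x,x_j)$ and $\mu^j_x=\mu^i_x+\frac1{N-1}(\delta_{x_i}-\delta_{x_j})$, and expand. For 2), take
$$\tilde f=\frac{(N-1)^{N-1}}{(N-1)!}\int f^1(t,x,y_2,\dots,y_N)\,d\mu^{\otimes(N-1)}.$$
Point 3) is the usual stability of semilinear heat systems: apply Duhamel's formula and Gronwall's lemma to the difference from a given solution. ∎

## §2. Preparation of the game

Sections 2 to 6 prove the following.

**Proposition 2.1.** *Let $X$ be strictly individually rational for $(F,G)\in\mathcal G$. Let $\mathcal V$ be a neighbourhood of $(F,G)$, let $\mathcal W$ be a neighbourhood of $\mathcal E_X$, and let $\epsilon>0$. For every large $N$ there is $\nu_0>0$ such that, for each $0<\nu\le\nu_0$, some costs in $\mathcal V$ give a regular solution of (3) with $\mathbb P(\mathcal E_N\in\mathcal W)>1-\epsilon$.*

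We shall construct $v$, and then define the costs by (3) and lemma 1.2. Below, "small" refers to $\mathcal V,\mathcal W,\epsilon$ and to the objects already chosen. Fix $K\ge3$ such that $\mathcal V$ contains a ball for $\|\cdot\|_K$ centred at $(F,G)$.

**The costs.** Choose $\epsilon_0>0$ small, and $R_0$ such that $|U|,|J_X|<\epsilon_0/10$ for $|x|\ge R_0$. Approximate $U$ by a polynomial $U_1$, and $X$ uniformly by $X_1\in C_c^\infty$. The index 1 will refer to $X_1$ and to the costs $(\mathcal MU_1,U_1(T))$. By compactness we can arrange that, for some $\delta_0>0$,
$$J_1\le\bar V_1-3\delta_0\ \text{ on }\operatorname{supp}\mu_{1,t}\cap\bar{\mathbb B}_{R_0},\qquad |U_1|,|J_1|\le\epsilon_0/8\ \text{ for }|x|\ge R_0.\tag{2.1}$$
Extend $U_1$ and $X_1$ smoothly to $t\ge-1$. Let $R_1>R_0$ be such that $X_1$ and the kernels of $U_1$ are supported in $\mathbb B_{R_1}$ in each space variable.

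Let $\psi\ge0$ be a translate of a fixed bump function with maximum 1, supported in $\mathbb B_{R_2}\setminus\bar{\mathbb B}_{R_1}$. Let $\chi$ be a radial cutoff of fixed profile, equal to 1 on $\mathbb B_{R_2}$ and positive exactly on $\mathbb B:=\mathbb B_{R_2+1}$. Note that $|\nabla\chi|^2\le C\chi$. We take $\operatorname{supp}\psi$ so far away, and $R_2$ so large, that $\int\psi\,d\mu_0$ and $1-\mu_0(\mathbb B)$ are small. Set
$$U_2=U_1+\epsilon_0\chi(x)\int\psi\,d\mu,\qquad u_k^i=U_k(t,x_i,\mu_x^i)\ \ (k=1,2),\qquad s_i=\int\psi\,d\mu^i_x .$$
The cross terms vanish because of the supports, and we get
$$\mathcal N^i_0(u_2)=\mathcal N^i_0(u_1)+\tfrac12\epsilon_0^2|\nabla\chi(x_i)|^2s_i^2.\tag{2.2}$$
The analogous formula holds for $\mathcal MU_2$. Hence the costs of $u_2$ are close to $(F,G)$ for $N$ large and $\nu$ small.

**The cells.** We call *crowd* the players in $\mathbb B$, and *far* those outside $\bar{\mathbb B}$. Far players have $u_2^i=0$ and do not affect the other components of $u_2$.

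Since $\operatorname{supp}\mu_0$ is unbounded, for large $N$ the initial configuration has the following properties with probability close to 1:

- The positions are distinct and lie in $\operatorname{supp}\mu_0\setminus\partial\mathbb B$.
- Their empirical measure is close to $\mu_0$.
- The crowd has $n\ge d+4$ members, with $n/N$ close to $\mu_0(\mathbb B)$.
- There are at least $2^{2K+1}$ far players.

We call these configurations *typical*, and we fix such an $N$.

By Vitali's theorem we can cover the far positions, up to permutations and up to small probability, by finitely many open balls $Z\subset(\mathbb R^d)^{N-n}$. We require that their closures consist of distinct far positions, and that these closures and all their permuted images be disjoint.

We shall modify $u_2$ separately near each *cell* $\mathbb B^n\times Z$, equivariantly for permutations of the crowd, and extend the result by relabelling. So we fix a cell. From now on $x\in\mathbb B^n$, $z\in Z$, and $i,j$ run over the crowd. Let $\Phi_t$ be the flow of $X_1$ acting on $x$.

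Let $\chi_0(x)$ be smooth, symmetric, and positive exactly at the distinct configurations in $\mathbb B^n$. Add to the crowd components of $u_2$ the map $\omega=\chi_0P$, with $P$ an equivariant polynomial, cut off in $z$ just outside $Z$. On the cell the sum $u(t,x)\in\mathbb R^n$ does not depend on $z$. Set
$$F^i=\mathcal N^i_0(u),\qquad A_j(\lambda)=\sum_{i\ne j}\lambda_iD_ju^i\quad(\lambda\in\mathbb R^n).$$
Let $O'$ be the open set of $(t,x)\in(-1,T)\times\mathbb B^n$ with distinct $x_i$ at which $(A_j(\lambda))_j\ne0$ for all $\lambda\ne0$.

**Lemma 2.2.** *There are arbitrarily small $\omega$ with the following properties. Every slice of $O'$ at fixed $(t,x_j)$ is connected and dense in $\mathbb B^{n-1}$. For a.e. $x$, we have $(t,\Phi_tx)\in O'$ for all $t\in[0,T)$.*

**Proof.** By Hermite interpolation and averaging, equivariant polynomials of a fixed high degree realize every 1-jet at every distinct configuration. If the unit vector $\lambda$ has at least two nonzero entries, the $nd$ equations $A_j(\lambda)=0$ are thus submersive in $P$. By Sard's theorem, for a.e. $P$ their solutions $(t,x,\lambda)$ form a manifold of dimension $n$. For $\lambda=\pm e_i$, we get in the same way a manifold of dimension $d+1$.

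So the relatively closed set removed in defining $O'$ has Hausdorff dimension at most $n\le(n-1)d-2$. It cannot disconnect the set of distinct configurations in a slice, which is connected because $d\ge2$. Its image under $(t,x)\mapsto\Phi_t^{-1}x$ is null. ∎

Let $J^i(t,x)$ be the cost of player $i$, with running cost $\frac12|X_1|^2+F^i$ and final cost $u^i(T)$, when the whole crowd follows $X_1$ from $(t,x)$. Let $V^j(t,x_j)$ be the value function of one player with running cost $\frac12|\dot\gamma|^2+\sup_{x_{-j}}F^j$ and final cost $\sup_{x_{-j}}u^j(T)$. Here $x_{-j}$ ranges over $\mathbb B^{n-1}$, and both suprema are extended by zero for $x_j\notin\mathbb B$. Finally, put
$$\underline q^j=\max\Big(V^j,\ \sup_{x_{-j}}u^j\Big).$$

**Lemma 2.3.** *We can choose $\omega$, a compact symmetric set $\mathcal K\subset\mathbb B^n$ and a ball $Z'\Subset Z$ so that the following holds. The sets $\mathcal K\times Z'$ of all cells, with their permuted images, have probability close to 1. For $x\in\mathcal K$ we have $(t,\Phi_tx)\in O'$ for $0\le t<T$, and $J^i<\underline q^i$ at $(t,\Phi_tx)$ for all $i$ and $0\le t\le T$.*

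**Proof.** By continuity and lemma 2.2, it suffices to prove the inequality for $\omega=0$ and typical $x$. Along the flow the $s_i$ are constant and small. By (2.2) and lemma 1.2, $J^i$ is close to $J_1(t,x_i)$, where $x_i$ is the current position.

On $\mathbb B_{R_1}$, the measures $\mu^i_x$ approximate every measure of mass at most one. The terms added to $U_1$ and $\mathcal MU_1$ are nonnegative. Hence $V^i\ge\bar V_1-\delta_0$, and (2.1) settles the case $|x_i|\le R_0$.

If $R_0\le|x_i|\le R_1$, then $J^i\le\epsilon_0/4$. Placing the other players at the maximum of $\psi$ gives $\sup u^i\ge\epsilon_0/2$.

If $|x_i|>R_1$, the player is at rest. By (2.2) and $|\nabla\chi|^2\le C\chi$ we have $J^i\le\epsilon_0\chi(x_i)/4$, while $\sup u^i\ge\epsilon_0\chi(x_i)/2$. ∎

## §3. Threats and self-generating families

Let $O=O'\times Z$, with points $p=(t,x,z)$. For a smooth $m:O\to\mathbb R^n$, a unit vector $\lambda$ and velocities $b\in\mathbb R^{nd}$, set
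$$E(m,\lambda,b)=\sum_i\lambda_i\Big(\partial_tm^i+\sum_jb_j\cdot D_jm^i+\tfrac12|b_i|^2+F^i\Big).$$

**Definition.** The map $m$ is *enforceable* at $(p,\lambda)$ if $E(m,\lambda,b)>0$ for some $b$. When $\lambda=\pm e_j$, we require $b_j=-D_jm^j$.

Let $\mathcal C$ be a finite family of smooth maps which contains $u$ and whose members equal $u$ outside a compact subset of $O$. It is *self-generating* if, for every $\lambda$ and every $p$ with $t\ge0$, each member maximizing $\lambda\cdot m(p)$ is enforceable at $(p,\lambda)$. We denote by $H(p)$ the convex hull of the values $m(p)$, and by $h(p,\lambda)$ its support function.

Finite unions of self-generating families are self-generating. We shall use three more facts.

(a) *The map $u$ is always enforceable.* Indeed, for $b_j=-D_ju^j+c_j$,
$$E(u,\lambda,b)=\sum_jc_j\cdot A_j(\lambda)+\tfrac12\sum_j\lambda_j|c_j|^2,\tag{3.1}$$
and we take $c$ a small positive multiple of $A(\lambda)$. Note that $A_j(\pm e_j)=0$.

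(b) *Every $m$ is enforceable if some $\lambda_k>0$ and $\lambda\ne e_k$.* It suffices to take $|b_k|$ large.

(c) *If $\lambda\le0$, $m\ge u$ near $p$ and $\lambda\cdot m(p)\ge\lambda\cdot u(p)$, then $m$ is enforceable.* Indeed, $\lambda\cdot m$ and $\lambda\cdot u$ then have the same first derivatives at $p$.

Fix $j$. A *threat* against $j$ is a finite set $\mathcal P\ni u^j$ of smooth functions $q\ge u^j$, each equal to $u^j$ outside a compact subset of $O$. We require that, wherever $q=\max\mathcal P$,
$$D_iq\ne0\ \text{ for some }i\ne j,\qquad\text{or}\qquad\partial_tq-\tfrac12|D_jq|^2+F^j>0.\tag{3.2}$$
Unions of threats are threats. Condition (3.2) says that $u+(q-u^j)e_j$ is enforceable for $\lambda=e_j$. By (a), (b) and (c), these maps form a self-generating family.

**Lemma 3.1.** *The supremum $\bar q$ of all threats against $j$ satisfies $\bar q>u^j$ and $\bar q\ge\underline q^j$ on $O$.*

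**Proof.** We use Perron's method [11]. By the definition of $O'$, $u^j$ satisfies the first alternative in (3.2). So does $u^j$ plus a small bump, and thus $\bar q>u^j$.

Let $C>\sup F^j$. If $\max\mathcal P-C(T-t)$ exceeded $\sup u^j$, it would attain its maximum in $O$, where (3.2) would fail. Hence $\bar q$ is bounded. It is lower semicontinuous.

Suppose that a smooth $\phi$ touches $\bar q$ strictly from below at $p_0$ and satisfies (3.2) there. Take a small ball around $p_0$ on which $\phi$ satisfies (3.2) and $\phi>u^j$. By compactness, there are $\delta>0$ and a threat with $\max\mathcal P>\phi+\delta$ on the closed outer half of the ball. Let $\eta$ be a cutoff supported in the ball and equal to 1 near the inner half. Adding $u^j+\eta(\phi+\delta-u^j)$ to $\mathcal P$ gives a threat which exceeds $\bar q$ at $p_0$, a contradiction.

Thus every such test function has $D_i\phi=0$ for $i\ne j$. The inf-convolutions of $\bar q$ are then locally independent of $x_{-j}$, and so is $\bar q$. By lemma 2.2, $\bar q$ is a function of $(t,x_j,z)$ alone, and $\bar q\ge\sup_{x_{-j}}u^j$.

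The second alternative in (3.2) also fails for test functions, at a dense set of $x_{-j}$. So $\bar q$ is a viscosity supersolution of
$$-\partial_tq+\tfrac12|D_jq|^2=\sup_{x_{-j}}F^j .$$
The equation contains no derivative in $z$, so this holds for each fixed $z$.

At $t=T$, the lower limit of $\bar q$ is at least $\sup_{x_{-j}}u^j(T)=V^j(T)$. On $\partial\mathbb B$ it is at least $0$, while $V^j\le0$ there because the player can stay at rest. A bounded lower semicontinuous supersolution dominates a Lipschitz solution if it does so on the final and lateral boundary [11]. Therefore $\bar q\ge V^j$. ∎

**Lemma 3.2.** *For small $\delta>0$ and $T_1<T$ close to $T$, there is a self-generating family, closed under permutations of the crowd, such that*
$$H(p)\supset J(t,x)+[2\delta,6\delta]^n$$
*at all points with $t\ge0$ near $\{(t,\Phi_tx,z):0\le t\le T_1,\ x\in\mathcal K,\ z\in\bar Z'\}$.*

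**Proof.** Take $\delta$ with $J^i+9\delta<\underline q^i$ along the trajectories from $\mathcal K$. Since $J=u$ at time $T$, we have $J+\delta>u$ on them for $t\ge T_1$. Fix $T_1'\in(T_1,T)$. By lemma 3.1 and compactness, there are threats $\mathcal P_i$ and smooth functions $P^i$ such that
$$\max(J^i+8\delta,u^i)<P^i<\max\mathcal P_i\tag{3.3}$$
near these trajectories, for $t\le T_1'$ and $z$ near $\bar Z'$.

Let $\mathbf L=\partial_t+\sum_jX_1(t,x_j)\cdot D_j$. Let $\chi^0\ge0$ be smooth and vanish exactly on a small compact neighbourhood of $\mathcal K\times\bar Z'$. For $\mathbf a\in\{\delta,6\delta\}^n$, set
$$I^i=J^i+a_i+\delta(T-t)/T,\qquad\tilde\chi=C'e^{-Ct}\chi^0(\Phi_t^{-1}x,z),\qquad\tilde m=I+\tilde\chi\,(P-I).$$
Since $P^i-I^i>\delta$, for $C$ large we have
$$\mathbf L\tilde m^i+\tfrac12|X_1(t,x_i)|^2+F^i=-\delta/T+\tilde\chi\big[\mathbf L(P^i-I^i)-C(P^i-I^i)\big]<0.\tag{3.4}$$
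We then take $C'$ so large that (3.3) and (3.4) hold on $\{\tilde\chi\le1,\ 0\le t\le T_1'\}$.

On this set $\tilde m>u$ when $\tilde\chi$ is close to 1, and also when $t\ge T_1$. So there is a cutoff $\eta$ with compact support in $O\cap\{\tilde\chi<1,\ t<T_1'\}$ with two properties. It equals 1 near $\{\tilde\chi=0,\ 0\le t\le T_1\}$, and for $t\ge0$ it is locally constant outside $\{\tilde m>u\}$. Put $m_{\mathbf a}=u+\eta(\tilde m-u)$.

We check that adding the $m_{\mathbf a}$ to the families of the threats preserves self-generation. Only $\operatorname{supp}\eta$ matters.

- For $\lambda=e_j$, (3.3) shows that $m_{\mathbf a}$ is not a maximizer.
- For $\lambda\le0$, either (c) applies or $m_{\mathbf a}=\tilde m$ locally. In the second case, (3.4) gives $E>0$ with $b_i=X_1(t,x_i)$. If $\lambda=-e_j$, replacing $b_j$ by $-D_j\tilde m^j$ only increases $E$.
- The other $\lambda$ are covered by (b).

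Where $\tilde\chi=0$ and $t\le T_1$, the hull of the $m_{\mathbf a}$ contains the required cube. Finally, we add all permuted images. ∎

## §4. A memory with random jumps

Take the family of lemma 3.2, and let $\mathcal K_0$ be a symmetric compact set outside which its members equal $u$. Let $\varphi\ge0$ be smooth and symmetric on $O$, zero near $\mathcal K_0$, with $\{\varphi\le5\}$ compact. For a large parameter $\kappa$, set
$$\varrho=\kappa^{-1}e^{-\sqrt\kappa\,\varphi},\qquad R^i(v)=F^i-\mathcal N_0^i(v),$$
where the derivatives in $\mathcal N_0$ act on $(t,x)$ only. Note that $R(u)=0$. In this section we work on $\{\varphi\le5,\ t\ge0\}$.

**Lemma 4.1.** *There are $c>0$ and finitely many smooth equivariant maps $\bar v_a(p)\in H(p)$ and $\Omega_a(p,\theta)$, with $\theta\in\mathbb T^{nd}$ and $|\Omega_a|\le1$, such that the following holds. For large $\kappa$, the maps $v_a=\bar v_a+\varrho\,\Omega_a(p,\kappa x)$ satisfy, for all $p$ and all unit $\lambda$:*

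*1) $\lambda\cdot v_a\ge h(p,\lambda)+(1-c)\varrho$ for some $a$.*

*2) If $s\in[0,1]$ and $s\,\lambda\cdot\Omega_a(p,\kappa x)\ge1-2c$, then $\lambda\cdot R(u+s(v_a-u))\ge\varrho$.*

**Proof.** Let $\Xi=(\Xi^i_j)$, $\Xi^i_j\in\mathbb R^d$, satisfy $\sum_i\lambda_i\Xi^i_j=0$ for all $j$. Let $R[m,\Xi]$ be $R(m)$ with $D_jm^i$ replaced by $D_jm^i+\Xi^i_j$. Then
$$\lambda\cdot R[m,\Xi]=E(m,\lambda,b),\qquad b_j=-D_jm^j-\Xi^j_j,$$
and every $b$ allowed in the definition of enforceability arises in this way.

Consider the compact set of triples $(m,p_0,\lambda_0)$ in which $m$ maximizes $\lambda_0\cdot m(p_0)$, and $p_0\in\mathcal K_0$ unless $m=u$. By compactness, there are $c_1>0$ and a uniformly bounded choice of $\Xi$ with $\lambda_0\cdot R[m,\Xi](p_0)\ge c_1$. For $m=u$, (3.1) allows us to ask that $\lambda_0\cdot R[u,s\Xi]\ge c_1s$ for all $s\in[0,1]$.

For each triple and each $\theta_0\in\mathbb T^{nd}$, define
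$$\Omega=\eta(p-p_0,\theta-\theta_0)\,\frac{\lambda_0+\Xi(\theta-\theta_0)}{|\lambda_0+\Xi(\theta-\theta_0)|},\qquad\bar v=u+\tilde\eta(p-p_0)(m-u).$$
Here $0\le\eta\le1$ is a fixed bump equal to 1 only at the origin, and $\tilde\eta$ is a cutoff equal to 1 near the $p$-support of $\eta$. We take the supports so small that they lie in $O$ and miss their permuted images. When $m\ne u$, we also ask that they lie in $\{\varphi=0\}$. We extend $\bar v$ and $\Omega$ equivariantly. These maps are bounded in $C^2$, and $D_\theta\Omega(p_0,\theta_0)=\Xi$.

Suppose that $s\lambda\cdot\Omega\ge1-2c$ with $c$ small. Up to a permutation, $(s,p,\kappa x,\lambda)$ is then close to $(1,p_0,\theta_0,\lambda_0)$. The $x$-gradient of $\varrho\Omega$ is $\kappa\varrho D_\theta\Omega+O(\sqrt\kappa\varrho)$, and its time derivative is $O(\sqrt\kappa\varrho)$. Moreover $\kappa\varrho\le1$, with equality on the support if $m\ne u$. Hence $\lambda\cdot R\ge c_1\kappa\varrho/2$, which gives 2).

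Having fixed $c$, we keep a sufficiently fine finite net of the parameters $(m,p_0,\lambda_0,\theta_0)$. Given $(p,\lambda)$, take a maximizer $m$ and the element of the net closest to $(m,p,\lambda,\kappa x)$. It satisfies 1). ∎

The $v_a$ will be the states of the memory. We add a state $v_*$, in which the crowd follows the plan. Fix disjoint closed intervals $I_a,I_*$ in $\mathbb T=\mathbb R/\mathbb Z$, with $|I_*|$ close to 1. Fix also cutoffs $\phi_a,\phi_*$ with disjoint supports, equal to 1 on these intervals.

Next we choose a small $\rho>0$. Cover $\mathcal K$, up to small probability, by a symmetric finite family of disjoint closed balls with centres $x^*\in\mathcal K$ and radii $\rho^*\le\rho$. Let $x^*(t)=\Phi_tx^*$, and let $L$ be the Lipschitz constant of $X_1$. The tubes $\{|x-x^*(t)|\le\rho^*e^{-Lt}\}$ are disjoint. In each of them set
$$\hat v^i=J^i(t,x^*(t))+4\delta-\dot x^*_i\cdot(x_i-x_i^*(t))+\tfrac L2|x_i-x^*_i(t)|^2 .$$
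The feedback of $\hat v$ is $\dot x^*-L(x-x^*(t))$. The residual $R(\hat v)$ vanishes on the axis of the tube, so $|R(\hat v)|\le C\rho$. By lemma 3.2, $H(p)$ contains the ball of radius $\delta$ around $\hat v$, for $t\le T_1$ and $z$ near $\bar Z'$.

Let $v_*=u+\eta_*(\hat v-u)$, where $\eta_*$ is a symmetric cutoff supported in this region. We ask that $\eta_*=1$ on the *inner tubes*: these have slightly smaller radii, $z$ near $\bar Z'$, and $t\le T_2$, with $T_2<T_1$ close to $T$. Then $v_*\in H$. We include $*$ among the indices $a$, with $\Omega_*=0$, and define
$$w(p,\zeta_1)=\varrho^{-1}\sum_a\phi_a(\zeta_1)(v_a-u),\qquad\mathcal R=\varrho^{-1}R(u+\varrho w).$$
All derivatives of $w$ and $\mathcal R$ are bounded by powers of $\kappa$.

We now describe the jumps. Let $\mathsf a(y)\ge0$ be a bump supported in $(0,1)$ with maximum 1. Let $g(\zeta_1,y)$ be the solution at $s=2$ of
$$\frac{d\zeta}{ds}=\mathsf a(y)\sin2\pi(\zeta-s),\qquad\zeta(0)=\zeta_1.\tag{4.1}$$
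When $\mathsf a=1$, the equation for $\zeta-s$ has rest points, so $g-\zeta_1>1$. Thus $g(\zeta_1,\cdot)$ covers the circle. Since it is uniformly Lipschitz, it lies in each $I_a$ on a set of $y$ whose measure is bounded below. Write
$$[w]=w(p,g(\zeta_1,y))-w(p,\zeta_1),\qquad\Gamma=\int_0^1[w]\otimes[w]\,dy .$$
Point 1) of lemma 4.1, applied to $\pm\lambda$, shows that $\Gamma$ is uniformly positive definite.

**Lemma 4.2.** *There is a positive symmetric function $\pi_0(p,\zeta_1,y)$, equal to $1/\kappa$ for $y\notin[0,1]$, such that*
$$\mathcal R+\int_0^1[w]\,\pi_0\,dy=0.\tag{4.2}$$
*The functions $\pi_0$ and $1/\pi_0$, and all their derivatives, are bounded by powers of $\kappa$. In the inner tubes, for $\zeta_1\in I_*$, we have $\pi_0\le C(\rho+1/\kappa)$ with $C$ independent of $\rho$ and $\kappa$.*

**Proof.** If $\phi_a(\zeta_1)=s$ and the other cutoffs vanish, then $\lambda\cdot(u+\varrho w)\le h+s\varrho\,\lambda\cdot\Omega_a$. So lemma 4.1 gives an alternative for every unit $\lambda$: either $\lambda\cdot\mathcal R\ge1$, or $\lambda\cdot[w]\ge c$ on a set of $y$ of measure bounded below.

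Let $\Theta(s)=s+\sqrt{1+s^2}$, and let $\tilde\Theta$ be its primitive vanishing at 0. Then $\tilde\Theta(s)\ge s_+^2-C\log(2+|s|)$ and $\Theta'(s)\ge c(1+|s|)^{-2}$. Consider the convex function
$$\ell\mapsto\kappa^{-1}\int_0^1\tilde\Theta(\ell\cdot[w])\,dy+\ell\cdot\mathcal R,\qquad\ell\in\mathbb R^n .$$
It vanishes at 0, and by the alternative it is positive for $|\ell|\ge\kappa^C$. So it has a unique minimizer $\ell$, at which the Hessian is at least $\kappa^{-C'}$. We set $\pi_0=\kappa^{-1}\Theta(\ell\cdot[w])$. Then (4.2) is the Euler equation, and the bounds follow by implicit differentiation. Uniqueness gives symmetry.

In the inner tubes $\varrho=1/\kappa$ and $|[w]|\le C\kappa$. For every unit $\lambda$, point 1) of lemma 4.1 gives $\lambda\cdot[w]\ge\delta\kappa$ on a set of measure bounded below. These constants do not depend on $\rho$. Multiply (4.2) by $\kappa\ell$ and use $s\Theta(s)\ge2s_+^2-\frac12$. We obtain
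$$c|\kappa\ell|^2-\tfrac12\le C\kappa\rho\,|\kappa\ell| .$$
Hence $|\kappa\ell|\le C(1+\kappa\rho)$, and the last assertion follows. ∎

## §5. Storing the memory in the far players

Choose $2^{2K+1}-2$ far players, the *tokens*. Label them by the nonempty words $\iota$ of length $|\iota|\le2K$ in the letters 1, 2. Let $r(\iota)$ be the last letter of $\iota$, and let $z'_\iota=e\cdot z_\iota$ be the first coordinate of the token's position.

For $|\iota|<2K$, we add to the value of token $\iota$, which so far is zero, the function
$$\alpha\,\chi_1(x,z)\,(z'_{\iota1}+z'_{\iota2}).$$
Here $\alpha>0$ is small and fixed. The symmetric cutoff $\chi_1$ has compact support among the distinct configurations of the cell, and equals 1 near the projection of $\{\varphi\le5\}$. We call $\bar u$ the resulting vector of $N$ values. By lemma 1.2, its costs are still close to $(F,G)$.

Let $Q=4K+40$. For small $\nu$ define $\tau$ by $(2^{2K}-1)\nu=\tau^{2Q+1}$, and set
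$$\kappa=\log^4(1/\tau),\qquad\Lambda=\kappa/\tau,\qquad\sigma=\tau^7,\qquad k_1=\tau^{-Q},\qquad k_2=\tau^{-Q-3}.$$
The memory is $\zeta=(\zeta_1,\zeta_2)\in\mathbb T\times\mathbb R/\Lambda\mathbb Z$, where
$$\zeta_r=k_r\sum_{r(\iota)=r}z'_\iota .$$
Let $\vartheta$ be a cutoff equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. We look for values of the form
$$v^i=u^i+\vartheta(\varphi)\varrho\,W^i,\qquad v^\iota=\bar u^\iota+\xi^\iota,\tag{5.1}$$
with $W$ and $\xi^\iota$ functions of $(t,x,z,\zeta)$. The other far players keep the value zero.

**Lemma 5.1.** *There is a smooth equivariant $v$, equal to $\bar u$ outside $\{\varphi\le4\}$, such that $\|\mathcal N_\nu(v)-\mathcal N_\nu(\bar u)\|_{C^K}\to0$ as $\nu\to0$. Up to arbitrarily high powers of $\tau$, it has the form (5.1), with $W=w$ at the times $t_l=l\tau$.*

**Proof.** We work on each step $[t_l,t_{l+1}]$, on the set $\{\varphi(t_l,x,z)<4\}$. All operations below are local in $(x,z)$ and preserve symmetry.

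**Step 1.** A family of functions has *order* $s$ if every derivative formed from $\sigma\partial_t,\partial_x,\partial_z,\partial_\zeta$ is bounded by $C\tau^s\kappa^C$. The constant may depend on the derivative, but not on $\tau$ or $l$. Families of order 0 are *tame*.

An operation on tame families is *regular* if its results are tame, and a change of order $s$ in its arguments produces a change of order $s$. The following are regular:

- sums, products, and the derivatives just listed;
- averages in $\zeta$;
- composition with maps of tame displacement;
- inversion of increasing maps with tame displacement, whose derivative has tame reciprocal.

The primitive $\partial_r^{-1}$ in $\zeta_r$ of a function of mean zero is $\tau^{-1}$ times a regular operation.

If $\mathsf T_0$ is tame and $\mathsf T_1$ is regular, then $S$ iterations solve $f=\mathsf T_0+\tau\mathsf T_1(f)$ up to an error of order $S$. The result is regular in any parameter in which the equation is regular. We fix $S$ very large, and "solve" will always have this meaning. No convergence of the iteration is needed.

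**Step 2.** We write the equations. The gradient in the position of token $\iota$ becomes $\mathbf D_\iota=D_\iota+k_{r(\iota)}e\,\partial_{r(\iota)}$, where $\partial_r=\partial/\partial\zeta_r$. The operator $\nu\Delta$ becomes $\tau^{-5}\partial_2^2$, plus terms with coefficients $O(\tau)$.

Suppose that we are given a drift $\beta=(\beta_1,\beta_2)$ for $\zeta$, with $\sigma\beta$ tame and $\beta_r$ of mean zero in $\zeta_r$. For the words of one letter we set
$$\xi^r=-\vartheta(\varphi-1)\,k_r^{-2}\,\partial_r^{-1}\beta_r .$$
In general we write $\xi^\iota=\tau^{o(\iota)}\hat\xi^\iota$ with $\hat\xi^\iota$ tame, where
$$o(\iota)=2Q-8+(|\iota|-1)(Q-16).$$

Token $\iota$ moves with velocity $-\mathbf D_\iota\xi^\iota$. On $\{\varphi\le2\}$, the tokens 1 and 2 give $\zeta$ the drift $\beta$. All other contributions of the tokens to the drift of $(z,\zeta)$ have order at least $Q-30\ge1$.

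Thus on $\{\varphi<1\}$ the crowd equations $\mathcal N^i_\nu(v)=\mathcal N^i_\nu(\bar u)$, divided by $\varrho$, read
$$\partial_tW+\beta\cdot\nabla_\zeta W+\tau^{-5}\partial_2^2W+\mathcal Q(W,\hat\xi)=0,\tag{5.2}$$
where
$$\mathcal Q=\varrho^{-1}R(u+\varrho W)-\partial_tW+\tau\cdot(\text{regular}).$$
The operator $\mathcal Q$ contains no time derivative of $W$. It is regular, because $R(u)=0$ and both $\varrho$ and the derivatives of $\log\varrho$ are tame. When $\xi=0$, its coefficients do not depend on $\zeta$. We impose (5.2) on the whole domain.

For the tokens, where $\chi_1=1$,
$$\mathcal N^\iota_\nu(v)-\mathcal N^\iota_\nu(\bar u)=f^\iota+\alpha k_1\partial_1\xi^{\iota1}+\alpha k_2\partial_2\xi^{\iota2},\tag{5.3}$$
$$f^\iota=-\partial_t\xi^\iota-\nu\Delta\xi^\iota+\sum_jD_jv^j\cdot D_j\xi^\iota+\sum_{\iota'}\mathbf D_{\iota'}\xi^{\iota'}\cdot\mathbf D_{\iota'}\xi^\iota-\tfrac12|\mathbf D_\iota\xi^\iota|^2+\alpha\sum_re\cdot D_{\iota r}\xi^{\iota r}.$$
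The terms in $\xi^{\iota r}$ are absent if $|\iota|=2K$. Since $k_2^2\tau^{2Q-8}=\tau^{-14}$, $f^\iota$ is $\tau^{o(\iota)-14}$ times a regular function of $(W,\hat\xi)$.

Integrating first in $\zeta_1$ and then in $\zeta_2$, write $f^\iota=\bar f^\iota+\partial_1f^\iota_1+\partial_2f^\iota_2$, with $\bar f^\iota$ independent of $\zeta$. For $|\iota|<2K$ we impose
$$\xi^{\iota r}=-f^\iota_r/(\alpha k_r).\tag{5.4}$$
As $o(\iota)-15+Q=o(\iota r)+1$, this has the form $\hat\xi^{\iota r}=\tau\cdot(\text{regular})$. The iterates of (5.4), started at zero, vanish for $(t,x,z)$ outside the support of $\xi^1,\xi^2$.

We split the step at $t^-=t_l+\tau^2$ and $t^+=t^-+\sigma$. Outside $(t^-,t^+)$ we take $\beta=0$ and $\xi=0$. We solve backward in time.

**Step 3.** On $[t^+,t_{l+1}]$ we solve
$$W(t)=w(t_{l+1})+\int_t^{t_{l+1}}\mathcal Q(W,0)\,ds .$$
The solution does not depend on $\zeta_2$, and $W-w$ has order 1. Since $\partial_t(W-w)=-\mathcal R+(\text{order }1)$,
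$$W^+:=W(t^+)=w(t_l)+\tau\mathcal R(t_l)+(\text{order }2).\tag{5.5}$$

**Step 4.** On $[t^-,t^+]$ we perform the jump. Evaluate $\pi_0$, $[w]$ and $\Gamma$ at time $t_l$. Let
$$\pi=\pi_0+\tau\,\ell'\cdot[w],$$
where the tame vector $\ell'(x,z,\zeta_1)$ is still free. We regard $y$ as a point of $\mathbb R/\Lambda\mathbb Z$, and write $\langle\cdot\rangle$ for the average on this circle. Since $\pi=1/\kappa$ outside $[0,1]$,
$$\int_0^\Lambda\pi\,dy=\tau^{-1}+(\text{regular}).$$
So $\Pi(y)=\int_0^y(\pi/\langle\pi\rangle-1)$ is periodic and regular in $\ell'$.

In the first half of the interval $\zeta_1$ is fixed. The variable $\zeta_2$ moves so that $\zeta_2+s\Pi(\zeta_2)+\gamma(s)$ is constant while $s$ goes from 0 to 1. Its velocity in $s$ is $-(\Pi+\gamma')/(1+s\Pi')$. We give it mean zero by choosing
$$\gamma(0)=0,\qquad\gamma'=-\Big\langle\frac{\Pi}{1+s\Pi'}\Big\rangle\Big/\Big\langle\frac1{1+s\Pi'}\Big\rangle .$$
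This motion carries the uniform law of $\zeta_2$ to the law $\pi\,dy/\int\pi$.

In the second half $\zeta_2$ is fixed, and $\zeta_1$ follows (4.1) with $y=\zeta_2$. This velocity has mean zero too. We use smooth changes of time, so that $\beta$ vanishes near the ends of both halves. By these formulas, $\sigma\beta$ and the displacements of the flow $\Psi_{t,s}$ of $\beta$ are regular in $\ell'$.

Equation (5.2) becomes
$$W(t)=W^+\circ\Psi_{t,t^+}+\int_t^{t^+}\big[\tau^{-5}\partial_2^2W+\mathcal Q\big](s)\circ\Psi_{t,s}\,ds .$$
The integral is $\tau^2$ times a regular operation. We solve this equation jointly with (5.4). Using (5.5) and then (4.2), we find
$$\langle W(t^-)\rangle=w+\tau\Big(\mathcal R+\int_0^1[w]\pi\,dy\Big)+\tau^2(\text{regular})=w+\tau^2\Gamma\ell'+\tau^2\mathsf T(\tau\ell').\tag{5.6}$$
Here $w$ is evaluated at $t_l$. The remainder $\mathsf T$ is regular in $\tau\ell'$, because the construction depends on $\ell'$ only through $\pi$.

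**Step 5.** On $[t_l,t^-]$ we solve
$$W(t)=e^{(t^--t)\tau^{-5}\partial_2^2}W(t^-)+\int_t^{t^-}e^{(s-t)\tau^{-5}\partial_2^2}\mathcal Q(W(s),0)\,ds .$$
The heat flow is regular, because $\sigma\tau^{-5}\le1$. The integral is again $\tau^2$ times a regular operation, so $\langle W(t_l)\rangle$ still has the form (5.6).

In time $\tau^{5/2}$, the heat flow damps functions of mean zero by a factor $C\exp(-c\tau^{-1/2}\kappa^{-2})$. Also, $\mathcal Q(\cdot,0)$ preserves independence of $\zeta_2$. By induction, the $j$-th iterate is independent of $\zeta_2$, up to every power of $\tau$, for $t\le t^--(j+1)\tau^{5/2}$. In particular this holds for $W(t_l)$.

Finally we solve $\ell'=-\Gamma^{-1}\mathsf T(\tau\ell')$, which has the form described in step 1. Then $W(t_l)=w(t_l)$ up to order $S$, and this is the final value used on the previous step.

**Step 6.** We estimate the residuals. After substituting for $\zeta$, each derivative in the original variables costs at most $\tau^{-Q-3}$. On functions independent of $\zeta$ it costs at most $\tau^{-7}$.

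- The crowd residual has order $S-7$ on $\{\varphi<1\}$. On $\{\varphi\ge1\}$ it is smaller than every power of $\tau$, because there $\varrho\le e^{-\log^2\tau}$.
- For $|\iota|<2K$, (5.3) and (5.4) leave only $\bar f^\iota$, up to order $S$. This is independent of $\zeta$ and has order at least $2Q-22>7K$.
- For $|\iota|=2K$, the residual has order $o(\iota)-14=Q-6+2K(Q-16)>K(Q+3)$.

So all residuals tend to zero in $C^K$.

It remains to join the pieces. Near each junction $\beta=0$ and $\xi=0$. The two sides solve the same evolution equation up to order $S-7$, and their values agree up to order $S$. Hence the jumps of their first $K+3$ time derivatives have order $S-C(K)$. We remove these jumps by adding Taylor polynomials in $t$, cut off at scale $\sigma$. Then we mollify in $t$, with an arbitrarily small error in $C^{K+2}$. For $S$ large this preserves the estimates. ∎

## §6. The limit of the equilibria

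**End of the proof of proposition 2.1.** We apply lemma 5.1 in every cell, with the same $\nu$. The difference $v-u_2$ is equivariant, compactly supported, and flat where two positions coincide. By lemma 1.2, for all small $\nu$ the map $v$ is the regular solution of (3) for some costs in $\mathcal V$. We have to follow its equilibrium $Y$.

For each inner tube, consider a function
$$f=f_1(\zeta_1)\,f_2(z)\,f_3\big(e^{Lt}(x-x^*(t))\big),\qquad0\le f\le1,$$
independent of $\tau$ and supported in $I_*$ times that tube, for $t\le T_2$. Since $\mu_0$ has a density and $k_1\to\infty$, the initial value of $\zeta_1$ is asymptotically uniform. So we can choose these finitely many functions in such a way that, with probability close to 1, one of them equals 1 at time 0.

The function $f$ is constant along the feedback of $\hat v$. On a step with $t_{l+1}\le T_2$, define a test function backward in time as follows:

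- on $[t^+,t_{l+1}]$ it is $f$;
- on $[t^-,t^+]$ it is transported by $\Psi$;
- on $[t_l,t^-]$ it evolves by the heat flow of step 5.

Apply to it $\partial_t$ plus the generator of $Y$. On the three intervals the result is bounded by a power of $\kappa$ times $\tau$, $\tau^{-5}$ and $1$, respectively. The lengths of the intervals are at most $\tau$, $\tau^7$ and $\tau^2$. By Itô's formula and the computation of (5.6),
$$\mathbb E\big[f(t_{l+1})\,\big|\,Y_{t_l}\big]=f(t_l)+\tau\int_0^1[f]\,\pi_0\,dy+O(\tau^{3/2}).$$
Since $[f]\ge-f$, lemma 4.2 bounds the right side below by $(1-C\tau(\rho+1/\kappa))f(t_l)-O(\tau^{3/2})$. Therefore, on the event $f(0)=1$,
$$\mathbb P\big(\text{the crowd is in its tube at time }t_l\,\big|\,Y_0\big)\ge1-CT\rho-o(1)\qquad(t_l\le T_2).$$
Here $C$ does not depend on $\rho$. So, at any fixed finite set of times before $T_2$, the crowd is within $O(\rho)$ of the flow of $X_1$, with high probability.

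A player can always choose $b_i=0$. Hence $\mathbb E\int_0^T|b_i|^2dt$ is bounded in terms of the sup norms of the costs. This controls the oscillation of $Y^i$ between those times and on $[T_2,T]$. Thus the paths of the crowd are uniformly close, in probability, to those of $X_1$.

On the same event, $v^i(0,Y_0)=J^i+4\delta+O(\rho)+o(1)$, and this is close to $J_X(0,Y^i_0)$. The far players are a small fraction of the total, and the initial empirical measure is close to $\mu_0$. Hence $\mathcal E_N\in\mathcal W$ with probability greater than $1-\epsilon$. ∎

**End of the proof of theorem 1.** We begin with point 1). Take countable bases for $\mathcal G$ and for the space of probability measures on $C([0,T],\mathbb R^d)\times\mathbb R$. Enumerate the triples $(\mathcal V,\mathcal W,k)$, with $\mathcal V,\mathcal W$ in these bases and $k\ge1$ an integer, for which the hypotheses of proposition 2.1 hold for some $(F,G)$ and $X$.

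Apply the proposition with $\epsilon=1/k$, assigning to the triples strictly increasing values of $N$, each at least $k$. For these $N$ let $\bar\nu_N=\min(\nu_0,1/N)$. For the others let $\bar\nu_N=1/N$.

Now fix $\nu_N\le\bar\nu_N$. Let $\mathcal A(\mathcal W,k)$ be the set of costs in $\mathcal G$ such that, for some $N\ge k$, (3) has a regular solution and $\mathbb P(\mathcal E_N\in\mathcal W)>1-1/k$. By point 3) of lemma 1.2 this set is open, so its boundary is closed and nowhere dense. We remove these countably many boundaries from $\mathcal G$.

Let $(F,G)$ be one of the remaining points, let $X$ be strictly individually rational, and let $\mathcal W\ni\mathcal E_X$. By our choice of $\bar\nu_N$, every neighbourhood of $(F,G)$ meets $\mathcal A(\mathcal W,k)$. Hence $(F,G)\in\mathcal A(\mathcal W,k)$. Letting $\mathcal W$ shrink and $k\to\infty$ proves point 1).

Point 2) holds for all costs. A player can use the velocity of a minimizer for $\bar V$, so $v^i(t,x)\le\bar V(t,x_i)+C\sqrt\nu$. Thus, for bounded continuous $f\ge0$,
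$$\mathbb E\,\frac1N\sum_if(Y^i_t)\Big[\int_t^T\big(\tfrac12|b_i|^2+F\big)ds+G-\bar V(t,Y_t^i)\Big]\le C\sqrt{\nu_N}.$$
The paths $Y^i-\sqrt{2\nu_N}B^i$ have velocity $b_i$ and the same empirical limit as the $Y^i$. Lower semicontinuity of the action gives $\int f\,(J_X-\bar V)(t,\cdot)\,d\mu_t\le0$, and point 2) follows by continuity.

For point 3), we also require that, for every integer $k$,
$$\inf_{|x|\le k,\ \mu}\ \sup_y\,\delta G(x,\mu,y)>0 .$$
This condition is open. It is dense, because we can add to a polynomial $G$ a small term $\chi(x)\int\psi\,d\mu$, with $\psi\ge0$ supported beyond its kernels. Recall that $\delta G\to0$ as $|y|\to\infty$. If $\mu$ has unbounded support, we can therefore increase $G$ by moving some distant mass, and
$$G(x,\mu)<\sup_{\mu'}G(x,\mu')\qquad\text{for all }x.\tag{6.1}$$

Let $X$ be a plan whose integral curve through $(t,x)$ minimizes (1). We claim that $J_X(t,x)<\bar V(t,x)$. Otherwise a minimizer $\gamma$ for $\bar V(t,x)$ would satisfy
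$$J_X(t,x)\le\big(\text{cost of }\gamma\text{ in (1)}\big)\le\bar V(t,x)\le J_X(t,x).$$
This forces $G(\gamma_T,\mu_T)=\sup_{\mu'}G(\gamma_T,\mu')$, against (6.1).

Let $X_\phi$ be the equilibrium of $(F+\phi,G)$. The claim shows that $J_{X_0}<\bar V$ everywhere. Velocities are uniformly bounded, so outside a fixed large ball the curves of $X_\phi$ never meet $\operatorname{supp}\phi$. They solve the Euler–Lagrange equation of (1), and by convexity they minimize it. The claim applies to them too. Inside the ball, the strict inequality for $\phi=0$ persists for small $\phi$, by compactness and the contraction in lemma 1.1.

Finally, choose $\phi$ such that $\nabla\phi(0,\cdot)$ does not vanish identically on $\operatorname{supp}\mu_0$. The equilibria for different small multiples of $\phi$ have different initial accelerations, and hence different laws. By point 1), all of them are limit plans. ∎

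**Remark.** The hypothesis $d\ge2$ is used only in lemma 2.2. The decay of the costs and the unbounded support of $\mu_0$ provide the far players. They are absent on the torus, and we do not know whether theorem 1 holds there.

## Bibliography

[1] D. Abreu, D. Pearce, E. Stacchetti, Toward a theory of discounted repeated games with imperfect monitoring, Econometrica, **58**, 1041–1063, 1990.

[2] R. J. Aumann, Markets with a continuum of traders, Econometrica, **32**, 39–50, 1964.

[3] U. Bessi, Existence of solutions of the master equation in the smooth case, SIAM J. Math. Anal., **48**, 204–228, 2016.

[4] A. Bressan, W. Shen, Semi-cooperative strategies for differential games, Int. J. Game Theory, **32**, 561–593, 2004.

[5] R. Buckdahn, P. Cardaliaguet, C. Rainer, Nash equilibrium payoffs for nonzero-sum stochastic differential games, SIAM J. Control Optim., **43**, 624–642, 2004.

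[6] P. Cardaliaguet, F. Delarue, J.-M. Lasry, P.-L. Lions, The master equation and the convergence problem in mean field games, Princeton University Press, 2019.

[7] P. Cardaliaguet, C. Rainer, An example of multiple mean field limits in ergodic differential games, arXiv:1907.09785.

[8] R. Carmona, F. Delarue, Probabilistic theory of mean field games with applications I, Springer, 2018.

[9] C. Chou, J. Geanakoplos, The power of commitment, Cowles Foundation Discussion Paper, 1988.

[10] M. Cirant, J. Jackson, D. F. Redaelli, A non-asymptotic approach to monotone stochastic differential games with many players, arXiv:2505.01526.

[11] M. G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc., **27**, 1–67, 1992.

[12] D. Fudenberg, D. Levine, E. Maskin, The folk theorem with imperfect public information, Econometrica, **62**, 997–1039, 1994.

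[13] W. Gangbo, A. Święch, Existence of a solution to an equation arising from the theory of mean field games, J. Differential Equations, **259**, 6573–6643, 2015.

[14] A. F. Kononenko, On equilibrium positional strategies in nonantagonistic differential games, Dokl. Akad. Nauk SSSR, **231**, 285–288, 1976.

[15] D. Lacker, On the convergence of closed-loop Nash equilibria to the mean field game limit, Ann. Appl. Probab., **30**, 1693–1761, 2020.

[16] J. Weinstein, M. Yildiz, Robust predictions in infinite-horizon games: an unrefinable folk theorem, Rev. Econ. Stud., **80**, 365–394, 2013.
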